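# A short proof for Lageweg's maximum weighted common partial transversal algorithm

Claude

*Autonomous unpublished manuscript*

## Table of contents

## 0. Abstract

A short self-contained proof is given that Lageweg's primal-dual algorithm finds a common partial transversal of maximum weight in polynomial time, for arbitrary real weights and any order of scanning. The proof rests on one invariant: at the current prices, each element makes its most profitable choice. It also shows that an augmenting path requires at most $2r+1$ dual changes, where $r$ is the largest size of a common partial transversal. Running times count additions, subtractions and comparisons at unit cost.

## 1. Introduction

Let $E$ be a set of $p$ elements with real weights $c_e$. Two families of non-empty subsets of $E$ are indexed by disjoint sets $A$ and $B$, of sizes $m\ge1$ and $n\ge1$. We write $A(e)\subseteq A$ and $B(e)\subseteq B$ for the indices of the sets containing $e$. A set $F\subseteq E$ is a *common partial transversal* if every $e\in F$ can be given a pair $(a,b)\in A(e)\times B(e)$ with no index used twice. We seek such an $F$ of maximum total weight.

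For instance, $E$ may be a list of operations, each needing a surgeon from $A(e)$ and a theatre from $B(e)$. If surgeons and theatres carry prices, an operation will hire the cheapest of each, or be cancelled if it cannot pay. Our proof follows these choices as the prices move.

Lageweg [6] gave a labelling algorithm for the problem and proved it correct, with running time $O(m^2np(m+n+p))$. We know of no other proof of this theorem. That *some* efficient algorithm exists also follows by reduction to a flow or assignment problem (see [4] and [8, Ch. 23]). One must then supply a proof of the Hungarian method [5] or of the shortest path method [3]; a recent formal account of the former is [1]. That route analyses a different procedure and does not verify Lageweg's rules for changing the dual solution.

The main simplification is to treat each passage of a path through an element as one *move*, from one set to another. The invariant then says that no move gains anything. Three of Lageweg's four minima merge into one, the least loss of a move leaving the labelled sets. A single identity, (7) below, gives both dual feasibility and the survival of the search tree. We need no duality theorem, flow decomposition or shortest path theory, and no node potentials on the elements.

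The underlying method is Kuhn's [5]. Keeping prices on only part of the vertices goes back to Dinic and Kronrod [2]. Prices that fall on one class of goods and rise on a complementary class occur in the auction of Sun and Yang [9]. Observations (4) and (8) are essentially in [6], and are proved again here. Bounds in terms of the size of the solution are known for the Hungarian method [7], and we claim no speed record for the problem.

Sections 2 and 3 restate the algorithm. Section 4 proves the theorem, and section 5 derives the finer time bound of [6] in a stronger form.

## 2. Description of the algorithm

The graph $G$ has vertex set $A\cup B$, together with two vertices $x_e,y_e$ for each element $e$. Its edges are $x_ey_e$, $ax_e$ for $a\in A(e)$, and $y_eb$ for $b\in B(e)$.

A *matching* $M$ is a union of vertex-disjoint paths $a\,x_e\,y_e\,b$. On such a path, $e$ *holds* the pair $(a,b)$. Elements and vertices on none of the paths are *free*. The elements that hold a pair form a common partial transversal, whose weight is the weight of $M$. Every common partial transversal arises in this way.

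A *state* consists of a matching, *prices* $u_a$ and $v_b$, and numbers $w_e$. The *options* of $e$ are the pairs $(a,b)\in A(e)\times B(e)$, with *profit* $c_e-u_a-v_b$, and being free, with profit $0$. A state is *stable* if:

(1) all prices are non-negative, and $v_b=0$ for every free $b$;

(2) each $e$ has a most profitable option in $M$, and $w_e$ is its profit.

The matching of a stable state has maximum weight provided that

(3) $u_a=0$ for every free $a$.

Indeed, the weight of any matching is the sum of the profits of its options and the prices of the vertices it uses. This is at most $\sum w_e+\sum u_a+\sum v_b$, with equality for $M$.

The algorithm starts from the stable state
$$M=\emptyset,\qquad v=0,\qquad w=0,\qquad u_a=\max\bigl(0,\ \max\{c_e: a\in A(e)\}\bigr).$$
As long as (3) fails, it chooses a free $a$ with $u_a>0$ as the *root* and carries out one *phase*, described next.

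## 3. The construction of an augmenting path

A pair $(a,b)\in A(e)\times B(e)$ is *tight* for $e$ if its profit is $w_e$. The edge $ax_e$ is *admissible* if $a$ occurs in a tight pair for $e$, and likewise for $y_eb$ and $b$.

Direct the edges of $G$ as $a\to x_e\to y_e\to b$, and then reverse those of $M$. An arc $a\to x_e$ or $y_e\to b$ is *open* if it is admissible. An arc $y_e\to x_e$ is open if $w_e=0$. All other arcs are always open. In these terms the rules of [6, §3] are as follows.

**LABELLING.** At first only the root is labelled. Newly labelled vertices are unscanned. Scan any labelled, unscanned vertex $z$:

- If $z$ is a free vertex of $B$, or $z\in A$ and $u_z=0$, go to BREAKTHROUGH.
- Otherwise label every unlabelled head of an open arc from $z$, and add that arc to the *tree*.

Repeat. When no labelled vertex is unscanned, go to DUAL CHANGE.

**DUAL CHANGE.** Let $\chi$ be $1$ on labelled vertices and $0$ elsewhere. Let $d$ be the least of the following numbers, where in D2–D4 $e$ ranges over $E$, $a$ over $A(e)$, and $b,b'$ over $B(e)$.

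| | number | condition | source |
|---|---|---|---|
| D1 | $u_a$ | $\chi(a)=1$ | $a$ |
| D2 | $u_a+v_b+w_e-c_e$ | $\chi(a)=1,\ \chi(x_e)=0,\ \chi(y_e)=\chi(b)$ | $a$ |
| D3 | $w_e$ | $\chi(y_e)=1,\ \chi(x_e)=0$ | $y_e$ |
| D4 | $v_{b'}-\min\{v_b:\chi(b)=1\}$ | $\chi(y_e)=1,\ \chi(b')=0$ | $y_e$ |

Put
$$u_a:=u_a-d\chi(a),\qquad v_b:=v_b+d\chi(b),\qquad w_e:=w_e+d\bigl(\chi(x_e)-\chi(y_e)\bigr).$$
Declare unscanned the source of every number that was equal to $d$, and resume LABELLING. (We also allow further labelled vertices to be declared unscanned.)

**BREAKTHROUGH.** Replace $M$ by its symmetric difference $M\triangle P$ with the tree path $P$ from the root to $z$. This ends the phase.

## 4. Proof of correctness and efficiency

We begin with some observations. In a stable state a tight pair is a most profitable pair. Hence:

(4) If $e$ has a tight pair, then its tight pairs are exactly those consisting of a cheapest vertex of $A(e)$ and a cheapest vertex of $B(e)$.

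A *move* is a directed path in $G$ whose two ends, and no other vertices, lie in $A\cup B$. Switching its edges into or out of $M$ changes the option of one element. The resulting decrease in that element's profit is the *loss* of the move. There are four kinds.

| element | move | effect | loss |
|---|---|---|---|
| $e$ is free | $a\,x_e\,y_e\,b$ | take $(a,b)$ | $u_a+v_b-c_e$ |
| $e$ holds $(a,b)$ | $a'\,x_e\,a$ | replace $a$ by $a'$ | $u_{a'}-u_a$ |
| $e$ holds $(a,b)$ | $b\,y_e\,b'$ | replace $b$ by $b'$ | $v_{b'}-v_b$ |
| $e$ holds $(a,b)$ | $b\,y_e\,x_e\,a$ | become free | $c_e-u_a-v_b$ |

The only other change of option is a double replacement, whose loss is the sum of two of these. Therefore:

(5) An element has a most profitable option if and only if none of its moves has negative loss.

Call a move open if all its arcs are open.

(6) In a stable state, a move is open if and only if its loss is zero.

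For the last kind, both sides say that $w_e=0$. Any other move leads to a pair. Its loss is zero when this pair is tight, and it is open when each member of the pair occurs in some tight pair. By (4) these conditions agree.

From the last column of the table we read off:

(7) A dual change adds $d\bigl(\chi(t)-\chi(s)\bigr)$ to the loss of every move from $s$ to $t$.

Finally, at a dual change,

(8) $\chi(x_e)=\chi(a)$ and $\chi(y_e)=\chi(b)$ if $e$ holds $(a,b)$, and $\chi(x_e)=\chi(y_e)$ if $e$ is free.

For in each case the two vertices are joined by an arc that is always open and is the only arc entering its head, and every labelled vertex has been scanned.

Let $S$ be the set of labelled vertices of $A\cup B$. A move *leaves* $S$ if it starts in $S$ and ends outside $S$. In lemmas 1 and 2 we assume that all states so far have been stable. Lemmas 2 and 3 then carry this assumption forward.

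**Lemma 1:** *The arcs of the tree remain open. At a dual change, each free $e$ with $x_e$ labelled has a move of loss zero with both ends in $S$.*

**Proof:** We use induction on time. Consider an arc with tail in $A$ or at some $y_e$, at the moment it joins the tree; other arcs are always open. Extend it to an open move, backwards along the tree and forwards along open arcs. The forward extension exists because an admissible edge $ax_e$ comes from a tight pair.

By (6) this move has loss zero. Its start is labelled. Its end will be labelled before any further dual change, since the inner vertices ahead of the arc are still to be scanned. By (7) the loss therefore stays zero, and by (6) the move stays open. For the second assertion, take the tree arc entering $x_e$. ∎

**Lemma 2:** *At a dual change,*
$$d=\min\bigl(\{u_a:a\in S\cap A\}\cup\{\text{losses of the moves leaving }S\}\bigr).\tag{9}$$
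*The new state is stable. Before another dual change, either $S$ grows or a breakthrough occurs.*

**Proof:** D1 gives the first set in (9). We evaluate D2–D4 for a fixed $e$, using (4) and (8).

- *$e$ holds $(a,b)$.* The vertex $b$ is a best choice from $B(e)$ in D2, and it attains the inner minimum in D4. With this choice, D2, D3 and D4 list the losses $u_{a'}-u_a$, $\;c_e-u_a-v_b$ and $v_{b'}-v_b$ of exactly those moves of $e$ that leave $S$.
- *$e$ is free and $x_e$ is unlabelled.* Only D2 applies. It lists the losses $u_a+v_b-c_e$ with $a\in S$, $b\notin S$.
- *$e$ is free and $x_e$ is labelled.* Only D4 applies. By lemma 1, $e$ has a tight pair $(a,b)$ within $S$. So D4 lists the losses $v_{b'}-v_b=u_a+v_{b'}-c_e$ with $b'\notin S$. A move of $e$ from another start loses at least as much, since $a$ is cheapest.

This proves (9). In each case the source of a listed number is the last labelled vertex of the corresponding move.

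By (9), $d\ge0$ and the prices stay non-negative. No free $b$ is in $S$, since scanning it would have ended the phase. So (1) persists. By (7) and (9) no loss becomes negative, and by (8) $w_e$ changes exactly as the profit of $e$ does. So (2) persists, by (5).

If $d$ is attained in D1, a vertex of $A$ with price zero now awaits scanning, which forces a breakthrough. Otherwise $d$ is the loss of one of the listed moves. That move now has loss zero, so it is open, and its last labelled vertex awaits scanning. Unless a breakthrough intervenes, the labelling follows it to its end, which joins $S$. ∎

**Lemma 3:** *In a stable state, let $P$ be a directed path from the root to a vertex $z$, composed of moves of loss zero. Suppose that $z$ is a free vertex of $B$, or that $z\in A$ and $u_z=0$. Then replacing $M$ by $M\triangle P$ gives a stable state. In it the root satisfies (3), and no vertex newly violates (3).*

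**Proof:** If $z$ is the root there is nothing to prove. Otherwise, since $P$ repeats no vertex, the table of moves shows that each element makes at most one move, or one replacement on each side. Each element thus ends with an option of unchanged profit.

An inner vertex of $P$ in $A\cup B$ ends one move and starts the next. By the table, it is given up in one of these moves and taken in the other. The root is taken, while $z$ is taken if $z\in B$ and given up if $z\in A$. Hence $M\triangle P$ is a matching. The only vertex of $A\cup B$ that can become free is $z\in A$, whose price is zero. ∎

**Theorem:** *For arbitrary real weights and any order of scanning, the algorithm finds a matching of maximum weight. It has at most $m$ phases, each with at most $2r+1$ dual changes, where $r\le\min(m,n,p)$ is the largest size of a common partial transversal. It takes $O(m^2np(r+1))$ operations.*

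**Proof:** By lemma 1 and (6), lemma 3 applies at every breakthrough. By lemmas 2 and 3, all states are therefore stable.

At a dual change, $S$ consists of the root and matched vertices, since no arc enters a free $a$ and no free $b$ is in $S$. So $1\le|S|\le2r+1$. By lemma 2, the phase ends after at most $2r+1$ dual changes.

Prices in $A$ never rise, so by lemma 3 each phase reduces the number of vertices violating (3). After at most $m$ phases (3) holds, and $M$ has maximum weight by section 2.

Between dual changes each vertex is scanned at most once. Such a round of scans, like a dual change, takes $O(mnp)$ operations by direct inspection of the triples $(a,e,b)$. Q.E.D.

Since $r+1\le m+n+p$, this includes the bound of [6, §4].

**Remark.** If any efficient algorithm will do, then lemma 1 and the case distinction in lemma 2 can be dropped, as follows. Let $w_e$ simply denote the current profit of $e$, and start a phase with the root alone in $S$. Until $S$ contains a vertex $z$ as in lemma 3, define $d$ by (9) and change the prices on $S$ as before. If a move leaving $S$ then has loss zero, add its end to $S$.

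Each step enlarges $S$ or ends the phase. By (5) and (7) the state stays stable, and all of $S$ stays reachable from the root by moves of loss zero. Take a shortest chain of such moves from the root to $z$. It repeats no vertex of $A\cup B$. If $e$ holds $(a,b)$, all moves through $x_e$ end at $a$ and all moves through $y_e$ start at $b$, so neither vertex is repeated. If a free $e$ took first $(a,b)$ and later $(a',b')$, then by (4) taking $(a,b')$ would give a shorter chain. So the chain is a path, and lemma 3 completes the phase.

## 5. Computational aspects

Put $\sigma_A=\sum_e|A(e)|\ge m$ and $\sigma_B=\sum_e|B(e)|\ge n$. We show that the algorithm can be run in
$$O\bigl(m\,\{\sigma_A+(r+1)(\sigma_B+p)\}\bigr)\tag{10}$$
operations, using essentially the pointers of [6, §6].

For each $e$, keep a pointer $\mu(e)$ to the first cheapest labelled vertex of $A(e)$, if there is one, in a fixed order of $A$. When a vertex $a$ is labelled, one pass through its set updates the pointers. A dual change lowers all labelled prices in $A$ equally, so the pointers remain valid. They cost $O(\sigma_A+p)$ per phase.

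At the start of each round of scans, compute $\beta_e=\min\{v_b:b\in B(e)\}$ for all $e$, with $\min\emptyset=\infty$. Then $ax_e$ is admissible exactly when $u_a+\beta_e+w_e=c_e$. If $y_e$ is labelled, then $e$ has a tight pair, so $y_eb$ is admissible exactly when $v_b=\beta_e$. Thus the first scans of the vertices of $A$ cost $O(\sigma_A)$ per phase. The scans of vertices outside $A$ cost $O(\sigma_B+p)$ per round.

In D2 it suffices to take $a=\mu(e)$, so a dual change costs $O(\sigma_B+p)$. After it, we declare all labelled vertices of $A$ unscanned. If one of them has price zero, we scan it and break through. Otherwise we scan them first, in the fixed order. This amounts to testing the single arc $\mu(e)\to x_e$ for each unlabelled $x_e$, at total cost $O(p)$.

There are at most $m$ phases of at most $2r+2$ rounds each, and (10) follows.

In particular, $O(m^2np)$ operations always suffice. If every element lies in a set of the second family, as is assumed in [6, §6], then $p\le\sigma_B$ and (10) becomes $O(m\{\sigma_A+(r+1)\sigma_B\})$. This is the bound given there, with $r+1$ in place of $m+n+p$.

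## References

1. Abdulaziz, M., T. Ammer and C. Madlener, "Formal Primal-Dual Algorithm Analysis", arXiv:2604.20807 (2026).

2. Dinic, E.A. and M.A. Kronrod, "An algorithm for solving the assignment problem", *Dokl. Akad. Nauk SSSR*, 189 (1969), 23–25.

3. Edmonds, J. and R.M. Karp, "Theoretical improvements in algorithmic efficiency for network flow problems", *J. ACM*, 19 (1972), 248–264.

4. Ford Jr., L.R. and D.R. Fulkerson, *Flows in Networks*, Princeton University Press, Princeton (1962).

5. Kuhn, H.W., "The Hungarian Method for the Assignment Problem", *Naval Res. Logist. Quart.*, 2 (1955), 83–97.

6. Lageweg, B.J., *An algorithm for a maximum weighted common partial transversal*, Report BW 25/73, Mathematisch Centrum, Amsterdam (1973).

7. Ramshaw, L. and R.E. Tarjan, *A Weight-Scaling Algorithm for Min-Cost Imperfect Matchings in Bipartite Graphs*, Report HPL-2012-72, HP Laboratories (2012).

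8. Schrijver, A., *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, Berlin (2003).

9. Sun, N. and Z. Yang, "A Double-Track Adjustment Process for Discrete Markets with Substitutes and Complements", *Econometrica*, 77 (2009), 933–952.
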